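# Solving Dec-POMDPs in the Long Run: A Trichotomy of Information-Sharing Structures

Claude

*Autonomous unpublished manuscript*

## Abstract

Hierarchical information sharing is known to simplify each single stage of a decentralized partially observable Markov decision process. This paper determines what hierarchy, or any other fixed pattern of observation, provides when the number of stages grows without bound. An architecture specifies which state variables influence one another, which ones each player controls, and which ones each player observes and with what delay. Rewards may have finite hidden memory. We prove that every architecture falls into one of three classes, which can be read off its graph. If the players form a hierarchy, one joint finite-state controller is near-optimal for all long horizons. If they do not, but no two of them are joined by what we call a side channel, one joint policy is still near-optimal for all long horizons, yet finite-state controllers can lose the entire value. If there is a side channel, the optimal reward per stage can oscillate forever between almost 0 and almost 1. The results hold for any number of players and need no ergodicity assumption.

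---

A decentralized partially observable Markov decision process (Dec-POMDP) models a team whose members share a reward but not their observations. Finite-horizon planning is NEXP-complete (Bernstein et al., 2002), and policies grow exponentially with the horizon. Teams that operate for a long time are therefore given finite-state controllers. For a fixed discount factor this is justified by truncation (Bernstein et al., 2009), but the controller size so obtained diverges as the discount factor tends to 1.

For one player, the long run is well understood. The optimal reward per stage converges, and one policy is near-optimal for all long horizons (Rosenberg et al., 2002). That policy can be deterministic (Venel & Ziliotto, 2016) and can have finite memory (Chatterjee et al., 2022). These facts extend to teams in which every observation reaches everyone after a bounded delay, since such teams reduce to a finite POMDP (Nayyar et al., 2013). The reduction gives no finite POMDP when some observations stay private forever.

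Peralez et al. (2024) studied hierarchical information sharing (HIS), where each player knows what the players below it know. They solve one stage by a backward pass from the best-informed player to the least-informed one, followed by a forward pass. They leave open the case of tree-shaped organizations, and the interplay of hierarchy with delays and independent dynamics. Hierarchy also governs decidability in distributed synthesis (Peterson & Reif, 1979; Pnueli & Rosner, 1990; Finkbeiner & Schewe, 2005). That theory concerns winning on every play, and does not address expected rewards.

The main contribution of this paper is Theorem 2.2, which classifies all architectures. Finite-state controllers suffice in every instance exactly when the players form a hierarchy, with any fixed delays. In particular, they suffice in every HIS Dec-POMDP. A long-run value exists in every instance exactly when there is no side channel. This second class is much larger: it includes trees with independent branches, and networks whose players observe arbitrary overlapping sets of independent sources. Both positive proofs use a backward and a forward pass, applied to entire infinite-horizon policies.

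## 1. Background

This section presents the model and recasts it as a Markov chain over states and policies.

**Notations.** We write $\lambda(f)$ for $\int f\,d\lambda$ and $\|\cdot\|$ for total variation distance. For sets, $S\parallel T$ means that neither contains the other. For a family $(h_T)$ indexed by sets, $h_{\supseteq S}$, $h_{\supsetneq S}$ and $h_{\parallel S}$ denote the corresponding subfamilies.

### 1.1. Multi-Player Formulation

A Dec-POMDP $M$ has players $N=\{1,\dots,n\}$, finite action sets $U^i$, and a finite state set $X=X^0\times\prod_{v\in V}X^v$. It has an initial distribution $s_0$, a transition kernel $p(x'|x,u)$, and a reward $r(x,u)\in[0,1]$. The elements of the finite set $V$ are *sites*. Player $i$ observes a set $O_i\subseteq V$: for $v\in O_i$ and $\tau\ge1$, it learns $x^v_\tau$ at stage $\tau+d_{iv}$. Let $D$ be the largest delay $d_{iv}$. Nobody observes $x^0$.

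Every Dec-POMDP takes this form once each player's latest observation is stored in a site. We call $M$ *hierarchical* if $O_1\subseteq\dots\subseteq O_n$ after renumbering. HIS is the hierarchical case without delays.

Let $Z^i=\prod_{v\in O_i}X^v$. A *policy* $\pi^i$ maps finite words over $Z^i$ to $U^i$, and $\pi^i(z_1\cdots z_\tau)$ must not depend on $z_s^v$ for $s>\tau-d_{iv}$. The policies of player $i$ form a closed subset $\Pi^i$ of a countable product of finite sets, so $\Pi=\prod_i\Pi^i$ is compact and metrizable. Randomized policies, even with shared coins, are mixtures of these and improve none of the criteria below.

The *residual* of $\pi^i$ after a word $z$ is the policy $\pi^i[z]\colon z'\mapsto\pi^i(zz')$. A policy is *finite-state* if it has finitely many residuals. Equivalently, a deterministic finite controller can run it: the controller stores the residual of $D$ stages ago and what it has received about later stages.

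With $r_\tau=r(x_\tau,u_\tau)$ and $\underline r=\liminf_\ell\frac1\ell\sum_{\tau<\ell}r_\tau$, define
$$J_\ell(\pi)=\mathbb E\Big[\frac1\ell\sum_{\tau<\ell}r_\tau\Big],\qquad J_\gamma(\pi)=\mathbb E\Big[(1-\gamma)\sum_{\tau\ge0}\gamma^\tau r_\tau\Big],\qquad J_\infty(\pi)=\mathbb E[\underline r].$$
A star denotes the supremum over $\Pi$.

**Definition 1.1.** $M$ has a *uniform value* if $\lim_{\ell\to\infty}J^*_\ell=\lim_{\gamma\to1}J^*_\gamma=J^*_\infty$.

Fatou's lemma gives $\liminf_\ell J_\ell(\pi)\ge J_\infty(\pi)$. Also, $J_\gamma(\pi)=(1-\gamma)^2\sum_\ell \ell\gamma^{\ell-1}J_\ell(\pi)$ is a weighted average of the $J_\ell(\pi)$. Hence $M$ has a uniform value as soon as
$$J^*_\infty\ge\limsup_\ell J^*_\ell.\tag{1}$$
In that case, any $\pi$ with $J_\infty(\pi)>J^*_\infty-\epsilon$ is $\epsilon$-optimal for all large $\ell$ and all $\gamma$ near 1.

### 1.2. Architectures

An *architecture* fixes $N$, $V$, the sets $O_i$ and the delays. It also fixes the set $C_i\subseteq V$ of sites on which player $i$ acts, and for each site $v$ a set of parents $\mathrm{pa}(v)\subseteq V$ containing $v$.

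An *instance* of the architecture is a Dec-POMDP with a deterministic initial state, in which the components of $x_{\tau+1}$ are independent given $(x_\tau,u_\tau)$. The law of $x^v_{\tau+1}$ may depend only on $x_\tau^{\mathrm{pa}(v)}$ and on the actions $u^i_\tau$ with $v\in C_i$. The reward and the law of $x^0_{\tau+1}$ are unrestricted. Thus $x^0$, which we call the *ledger*, is a finite memory for the reward and never affects an observation. Hidden variables that do affect observations are sites that no player observes.

The *influence graph* $G$ on $V$ has an arc $w\to v$ if $w\in\mathrm{pa}(v)$, or if some player observes $w$ and acts on $v$.

### 1.3. Markov-Chain Reformulation

Let $\pi_\tau$ be the tuple of residuals after the observations generated at stages $1,\dots,\tau$. Then $y_\tau=(x_\tau,\pi_\tau)$ is a Markov chain on the compact space $Y=X\times\Pi$. From $(x,\pi)$, it draws $x'$ from $p(\cdot|x,\pi(\emptyset))$ and replaces each $\pi^i$ by $\pi^i[(x')^{O_i}]$. Its kernel maps continuous functions to continuous functions.

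A law on $Y$ is *reachable* if it is the law of $y_\tau$ for some $\tau$ and some joint policy started from $s_0$. Reachable laws play the role of occupancy states, with residuals in place of histories.

**Lemma 1.2.** *Let $\pi\in\Pi$ and $\tau\ge0$. For each $i$ and each word $z$ of length $\tau$, let $\rho^i_z\in\Pi^i$ agree with $\pi^i[z]$ on words shorter than $D$. Then following $\pi$ before stage $\tau$, and the $\rho^i_z$ from then on, is a joint policy in $\Pi$.*

*Proof.* No action changes before stage $\tau+D$. From that stage on, player $i$ knows $z$, and $\rho^i_z$ respects the delays of later observations. ∎

Define the reward rate that $y$ secures almost surely,
$$g(y)=\max\{c\in[0,1]:\Pr{}_y(\underline r\ge c)=1\}.$$
The function $g$ is Borel. Since $\underline r$ ignores any finite initial segment, and each $y$ has finitely many successors,
$$g(y_{\tau+1})\ge g(y_\tau)\ \text{ almost surely},\qquad J_\infty(\pi)\ge\mathbb E\,g(y_\tau).\tag{2}$$

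The next lemma adapts the invariant-measure argument of Venel and Ziliotto (2016) from beliefs to $Y$.

**Lemma 1.3 (Proof in Appendix A).** *In every Dec-POMDP, some weak limit $\lambda$ of reachable laws satisfies $\lambda(g)\ge\limsup_\ell J^*_\ell$.*

### 1.4. Limitations of the Reformulation

Lemma 1.3 does not imply (1). The function $g$ is discontinuous, and $\lambda$ may correlate the state and the policies in a way that the players cannot reproduce at any finite stage. Even when they can, the policies drawn from $\lambda$ need not be finite-state. This leads to the following question.

> *On which architectures can the players always realize the limit of their finite-horizon optima, and on which can they do so with finite memory?*

## 2. Hierarchies and Side Channels

This section states the classification and proves that a uniform value exists when there is no side channel.

### 2.1. The Trichotomy

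A *walk* is a sequence of vertices together with an arc, pointing in either direction, between each two consecutive positions. Vertices may repeat. An internal position is a *collider* if both of its arcs point to it.

**Definition 2.1.** A *side channel* between players $i$ and $j$ is a walk in $G$ from $O_i\setminus O_j$ to $O_j\setminus O_i$ whose colliders lie in $O_i\cap O_j$ and whose other internal positions lie outside $O_i\cup O_j$.

If $a\in O_i\setminus O_j$ and $b\in O_j\setminus O_i$, the simplest examples are $a\to b$, then $a\leftarrow h\to b$ with $h$ seen by neither player, and $a\to c\leftarrow b$ with $c$ seen by both. A hierarchical architecture has no side channel.

**Theorem 2.2.** *Every architecture satisfies exactly one of the following.*

1. *It is hierarchical. Then every instance has a uniform value and, for every $\epsilon>0$, a finite-state joint policy $\pi$ with $J_\infty(\pi)\ge J_\infty^*-\epsilon$.*
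2. *It is not hierarchical and has no side channel. Then every instance has a uniform value, but in some instance $J^*_\infty=1$ while $J_\infty(\pi)=0$ for every finite-state joint policy $\pi$.*
3. *It has a side channel. Then for every $\epsilon>0$, some instance has $\liminf_\ell J^*_\ell\le\epsilon$ and $\limsup_\ell J^*_\ell\ge1-\epsilon$, and likewise for $J_\gamma^*$ as $\gamma\to1$.*

The theorem follows from Lemma 2.4 and Theorems 2.6, 3.2, 4.1 and 4.3. Two families of architectures illustrate the absence of side channels.

*Trees with independent branches.* Place the players on a rooted tree. Each player acts on its own sites, whose parents belong to its subtree. It observes some of its own sites and all that its subordinates observe. Players in disjoint subtrees observe no common site, and their sites have no common ancestor in $G$, so no side channel joins them. All other pairs of players are nested.

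*Partially nested networks* (cf. Ho & Chu, 1972). Suppose each $O_i$ contains the in-neighbors in $G$ of its members. The sets $O_i$ may otherwise overlap arbitrarily. In a side channel, a neighbor of a collider would then be seen by both players. So would the common ancestor on a collider-free walk. Definition 2.1 forbids both.

### 2.2. From Graphs to Conditional Independence

The *audience* of a site $v$ is $\{i:v\in O_i\}$. Fix a joint policy and a stage $\tau$. For nonempty $S\subseteq N$, let $H_S$ be the trajectory over stages $1,\dots,\tau$ of the sites with audience $S$. It is constant if there are no such sites. The residual $\pi_\tau^i$ is a function of $H_{\supseteq\{i\}}$.

**Definition 2.3.** $M$ is *layered* if, for every joint policy, stage and nonempty $S$, the variables $H_S$ and $H_{\parallel S}$ are independent given $H_{\supsetneq S}$.

This is a form of lattice conditional independence (Andersson & Perlman, 1993). Every hierarchical Dec-POMDP is layered, whatever its kernel and initial distribution, because for each $S$ one of $H_S$ and $H_{\parallel S}$ is constant.

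**Lemma 2.4 (Proof in Appendix B).** *If an architecture has no side channel, all its instances are layered.*

### 2.3. Audience Labels

Conditional independence need not survive a weak limit, and the $H_S$ do not even live in a fixed space. We therefore give each audience a *label* in a fixed compact space. Roughly, the label lists the policies that players would hold in infinitely many simulated alternatives to the actual history. The sampling idea comes from the theory of hypergraph limits (Austin, 2008; Elek & Szegedy, 2012).

**Lemma 2.5.** *Let $M$ be layered. There are spaces $\Sigma_S$, for $\emptyset\ne S\subseteq N$, each a closed subset of a countable product of finite sets, with the following property. To every joint policy and stage $\tau$ one can attach random labels $\sigma_S\in\Sigma_S$ such that:*

1. *$\sigma_{\{i\}}=\pi^i_\tau$;*
2. *$\sigma_S$ is a Borel function of $H_{\supseteq S}$ and of a random seed $\omega$ independent of the play;*
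3. *under any weak limit of laws of such label vectors, $\sigma_S$ and $\sigma_{\parallel S}$ are independent given $\sigma_{\supsetneq S}$.*

*Proof.* List the nonempty sets by nonincreasing size. A set listed before $S$ either strictly contains $S$ or is incomparable with it. By Definition 2.3, $H$ therefore has the law of the vector generated by
$$h_T=F_T(h_{\supsetneq T},\xi_T),$$
for suitable Borel maps $F_T$ and independent uniform variables $\xi_T\in[0,1]$. Define the $F_T$ arbitrarily on configurations of probability zero.

For a set $S$, let $\Psi_S(h,\xi)$ be the vector $h'$ with $h'_T=h_T$ if $T\supseteq S$, and $h'_T=F_T(h'_{\supsetneq T},\xi_T)$ otherwise. It has two properties.

- (a) For random $\xi$, $\Psi_S(h,\xi)$ has the law of $H$ given $H_{\supseteq S}=h_{\supseteq S}$. This holds because the supersets of $S$ can be generated first.
- (b) $\Psi_S(h,\xi)_{\supseteq T}$ depends on $h$ only through $h_{\supseteq S\cup T}$. This follows by downward induction over the supersets of $T$.

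Let $\omega$ consist of independent copies $\xi^{S,k}$ of $\xi$, one for each $S$ and each $k\ge1$. Let $\sigma_{\{i\}}(h,\omega)$ be the residual of $\pi^i$ after $h_{\supseteq\{i\}}$. For $|B|\ge2$, define by induction on $|B|$
$$\sigma_B(h,\omega)=\Big(\sigma_T\big(\Psi_S(h,\xi^{S,k}),\omega\big)\ :\ S\parallel T,\ S\cup T=B,\ k\ge1\Big).$$
Let $\Sigma_{\{i\}}=\Pi^i$, and let $\Sigma_B$ be the corresponding product space. By (b) and induction, $\sigma_B$ depends only on $h_{\supseteq B}$ and on the $\xi^{S,k}$ with $S\subsetneq B$. The labels $\sigma_B(H,\omega)$ thus satisfy statements 1 and 2.

Fix $S$ and a continuous function $f$ of $\sigma_{\parallel S}$ with $|f|\le1$. Put
$$f_m=\frac1m\sum_{k=1}^m f\Big(\sigma_{\parallel S}\big(\Psi_S(H,\xi^{S,k}),\omega\big)\Big).$$
Each argument of $f$ here is a coordinate of some $\sigma_{S\cup T}$. So $f_m$ is a continuous function of $\sigma_{\supsetneq S}$, and this function does not depend on the policy or the stage.

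The maps $\sigma_T$ with $T\parallel S$ do not use the seeds $\xi^{S,k}$. Condition on $H_{\supseteq S}$ and on all other seeds. By (a), the $m$ terms are then independent with common mean $\bar f=\mathbb E[f(\sigma_{\parallel S})\mid H_{\supseteq S},\omega]$. Hence $\mathbb E|f_m-\bar f|\le m^{-1/2}$. By statement 2, every continuous function $\varphi$ of $\sigma_{\supseteq S}$ with $|\varphi|\le1$ satisfies
$$\big|\mathbb E[\varphi\,(f-f_m)]\big|=\big|\mathbb E[\varphi\,(\bar f-f_m)]\big|\le m^{-1/2}.$$

The integrand on the left is continuous, so the bound holds under any weak limit. Taking the supremum over $\varphi$ there shows that $\mathbb E[f\mid\sigma_{\supseteq S}]$ is within $m^{-1/2}$ of $f_m$ in $L^1$. Since $m$ is arbitrary, $\mathbb E[f\mid\sigma_{\supseteq S}]$ is almost surely a function of $\sigma_{\supsetneq S}$. This proves statement 3. ∎

### 2.4. Realizing the Limit at a Finite Stage

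The players can now turn weak approximation into approximation in total variation. They keep finitely many coordinates of each label and redraw the rest from the limit law.

**Theorem 2.6.** *Let $M$ be layered. For every $\epsilon>0$, some reachable law $\lambda'$ satisfies $\lambda'(g)\ge\limsup_\ell J_\ell^*-\epsilon$. Consequently, $M$ has a uniform value.*

*Proof.* Take reachable laws converging to the law $\lambda$ of Lemma 1.3, and attach labels to them. Along a subsequence, the law of $(x_\tau,\sigma)$ converges to some $\mu$. The marginal of $\mu$ on $(x,\sigma_{\{1\}},\dots,\sigma_{\{n\}})$ is $\lambda$.

List the nonempty sets as $S_1,\dots,S_{2^n-1}$ by nonincreasing size, and write $\sigma_j=\sigma_{S_j}$. By Lemma 2.5, under $\mu$,
$$\sigma_j\text{ and }\sigma_{<j}\text{ are independent given }\sigma_{\supsetneq S_j}.\tag{3}$$
Let $\eta=2^{-n}\epsilon$.

*Backward pass.* For $j=2^n-1,\dots,1$, we choose a finite tuple $c_j$ of finite-valued coordinates of $\sigma_j$. When we reach $j$, the variable $W_j=(x,c_{>j})$ is already defined and has finite range. By martingale convergence, a long enough $c_j$ satisfies
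$$\mathbb E_\mu\big\|\mu(W_j\in\cdot\mid\sigma_j,\sigma_{<j})-\mu(W_j\in\cdot\mid c_j,\sigma_{<j})\big\|\le\eta.\tag{4}$$
If $S_j$ is a singleton, we also include in $c_j$ the actions on all words shorter than $D$.

Let $K_j$ be the conditional law of $\sigma_j$ given $(c_j,\sigma_{\supsetneq S_j})$ under $\mu$. After a change on a null set, $K_j$ always produces a label with the prescribed coordinates $c_j$. By (3), and since $c_j$ is a function of $\sigma_j$, the kernel $K_j$ is also the conditional law of $\sigma_j$ given $(c_j,\sigma_{<j})$.

*Forward pass.* The variable $W_0=(x,c_{>0})$ is continuous and has finite range. So we can fix a member of the subsequence, given by a policy $\pi$ and a stage $\tau$, under which the law of $W_0$ is within $\eta$ of its $\mu$-law. In that system, use the actual values $c_j$ and a fresh seed $\omega'$ to draw successively
$$\hat\sigma_j\sim K_j(\cdot\mid c_j,\hat\sigma_{\supsetneq S_j}),\qquad j=1,\dots,2^n-1.$$

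Let $\Delta_j$ be the distance between the law of $(W_j,\hat\sigma_{\le j})$ and the $\mu$-law of $(W_j,\sigma_{\le j})$. Thus $\Delta_0\le\eta$. Since $W_{j-1}$ consists of $W_j$ and $c_j$, we obtain $(W_j,\hat\sigma_{\le j})$ from $(W_{j-1},\hat\sigma_{<j})$ by applying $K_j$ and dropping $c_j$.

Apply the same operation to the $\mu$-law of $(W_{j-1},\sigma_{<j})$. In the result, $\sigma_{\le j}$ has its $\mu$-law, and the law of $W_j$ given $\sigma_{\le j}$ is $\mu(W_j\in\cdot\mid c_j,\sigma_{<j})$. By (4), the result is within $\eta$ of the $\mu$-law of $(W_j,\sigma_{\le j})$. Kernels do not increase total variation, so $\Delta_j\le\Delta_{j-1}+\eta$.

Put $\hat\pi^i=\hat\sigma_{\{i\}}$. The law of $(x_\tau,\hat\pi)$ is within $2^n\eta=\epsilon$ of $\lambda$, so
$$\mathbb E\,g(x_\tau,\hat\pi)\ge\lambda(g)-\epsilon.$$

*Execution.* The seeds are independent of the play, so some fixed value of $(\omega,\omega')$ preserves this inequality. With that value, $\hat\pi^i$ depends only on the $c_j$ with $i\in S_j$, hence only on $H_{\supseteq\{i\}}$. It also agrees with $\pi^i_\tau$ on words shorter than $D$. By Lemma 1.2, the law of $(x_\tau,\hat\pi)$ is reachable. This proves the first claim, and (2) then gives (1). ∎

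## 3. Near-Optimally Solving $M$ With Finite Memory

This section shows that finite-state policies suffice when $O_1\subseteq\dots\subseteq O_n$. The kernel and the initial distribution are arbitrary.

Repeatedly approximating a belief or a policy is unsafe, because small errors accumulate over an infinite play. We instead round policies in a way that preserves a discretized guarantee exactly. Fix $\epsilon>0$ and let $\bar g=\epsilon\lfloor g/\epsilon\rfloor$.

**Lemma 3.1.** *There is a map $\Phi\colon\Pi\to\Pi$ with finite range such that:*

1. *$\Phi^i(\pi)$ depends only on $\pi^{1:i}=(\pi^1,\dots,\pi^i)$;*
2. *$\Phi^i(\pi)$ agrees with $\pi^i$ on words shorter than $D$;*
3. *$\bar g(x,\Phi(\pi))=\bar g(x,\pi)$ for all $x\in X$.*

*Proof.* Write $\mathrm{pre}(\rho)$ for the restriction of $\rho$ to words shorter than $D$. In a backward pass, define
$$\theta_n(\pi)=(\bar g(x,\pi))_{x\in X},\qquad\theta_{i-1}(\pi^{1:i-1})=\big\{\big(\mathrm{pre}(\rho),\,\theta_i(\pi^{1:i-1},\rho)\big):\rho\in\Pi^i\big\}.$$
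By downward induction, each $\theta_i$ has finite range.

In a forward pass, we define maps $\Phi^i$ of finite range with $\theta_i(\Phi^{1:i}(\pi))=\theta_i(\pi^{1:i})$. This identity is trivial for $i=0$. If it holds for $i-1$, the definition of $\theta_{i-1}$ provides $\rho\in\Pi^i$ with
$$\mathrm{pre}(\rho)=\mathrm{pre}(\pi^i),\qquad\theta_i(\Phi^{1:i-1}(\pi),\rho)=\theta_i(\pi^{1:i}).$$
These conditions involve $\pi$ only through the triple $(\Phi^{1:i-1}(\pi),\mathrm{pre}(\pi^i),\theta_i(\pi^{1:i}))$, which takes finitely many values. Choose one $\rho$ for each value and call it $\Phi^i(\pi)$. Statements 1 and 2 hold by construction, and the identity for $i=n$ is statement 3. ∎

**Theorem 3.2.** *Every hierarchical Dec-POMDP has a uniform value and, for every $\epsilon>0$, a finite-state joint policy $\tilde\pi$ with $J_\infty(\tilde\pi)\ge J^*_\infty-3\epsilon$.*

*Proof.* Theorem 2.6 gives the uniform value, and a policy $\pi$ and stage $\tau$ with $\mathbb E\,g(y_\tau)\ge J^*_\infty-\epsilon$. We now play in blocks, as Chatterjee et al. (2022) do for one player.

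The range of $\Phi$ is finite. By Fatou's lemma, there is therefore a block length $L>\tau$ such that
$$\mathbb E_{(x,\rho)}\Big[\frac1L\sum_{s<L}r_s\Big]\ge\bar g(x,\rho)-\epsilon\qquad\text{for all }x\in X,\ \rho\in\Phi(\Pi).\tag{5}$$
Let $\rho_0=\pi$. During stages $bL,\dots,(b+1)L-1$ the players follow $\rho_b$. Let $\rho_{b+1}$ be the image under $\Phi$ of the residual of $\rho_b$ at stage $(b+1)L$.

Because the sets $O_i$ are nested, statement 1 of Lemma 3.1 shows inductively that $\rho_b^{1:i}$ is a function of the trajectory of $O_i$ up to stage $bL$. By statement 2, Lemma 1.2 applies to every switch. As $\Pi$ is closed, the construction defines a joint policy $\tilde\pi\in\Pi$. A residual of $\tilde\pi^i$ is determined by $\rho_b^{1:i}$ and the fewer than $L$ observations generated since stage $bL$. So $\tilde\pi$ is finite-state.

By (2), $\bar g$ does not decrease during a block. By statement 3, it does not change at a switch. Thus for all $b\ge1$,
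$$\mathbb E\,\bar g(x_{bL},\rho_b)\ge\mathbb E\,\bar g(y_\tau)\ge J_\infty^*-2\epsilon.$$
By (5), every block after the first has expected average reward at least $J^*_\infty-3\epsilon$. Under $\tilde\pi$, the chain $(y_s)$ has finitely many states, so its average reward converges almost surely. Hence $J_\infty(\tilde\pi)=\lim_\ell J_\ell(\tilde\pi)\ge J_\infty^*-3\epsilon$. ∎

**Corollary 3.3.** *Let $M$ be hierarchical.*

1. *For every $\epsilon>0$ there is a finite set of finite-state joint policies that contains an $\epsilon$-optimal one for each criterion $J_\ell$ and each criterion $J_\gamma$.*
2. *If $M$ has rational data, an algorithm outputs finite controllers with exactly computed long-run values that increase to $J^*_\infty$.*

*Proof.* One policy from Theorem 3.2 serves all $\ell\ge\ell_0$ and all $\gamma\ge\gamma_0$. For the remaining criteria, it suffices to take the finitely many policies that play a fixed action after a large enough stage. For the second claim, enumerate the joint controllers, evaluate each finite Markov chain exactly, and keep the best so far. ∎

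## 4. Counterexamples

This section proves that neither positive result extends to any further architecture. In both constructions the ledger has an absorbing *dead* state with reward 0.

### 4.1. Without Hierarchy, Finite Memory Fails

We force two players to count by comparing them at an offset that neither can see. This device is due to Peterson and Reif (1979) and Pnueli and Rosner (1990).

**Theorem 4.1.** *Every non-hierarchical architecture has an instance in which some joint policy earns 1 at every stage, while $J_\infty(\pi)=0$ for every finite-state joint policy $\pi$.*

*Proof.* Choose players $i,j$ and sites $a\in O_i\setminus O_j$ and $b\in O_j\setminus O_i$. These two sites draw independent fair bits at every stage, and all other sites are constant. Each of the two players thus receives one bit per stage, taken to be 0 before the first arrival. Each chooses whether to *ring*. The reward is 1 until one of the following rules is broken, and the ledger then dies.

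1. A player whose received word ends with $1$ does not ring.
2. A player whose word ends with $010^h$, where $h\ge1$, rings exactly when $h=1$.
3. Suppose one player's word ends with $01^{m+1}0^h$ and the other's with $001^m0^h$, where $m,h\ge1$. Then the first rings exactly when the second rang at the previous stage.

Read in parallel, the suffixes in rule 3 form the regular pattern $(0,0)(1,0)(1,1)^+(0,0)^+$. A finite ledger, with a buffer for the delays, can therefore check all three rules. They are never broken if each player rings exactly when its word ends with $01^m0^m$ for some $m\ge1$.

Let $\pi$ be finite-state, and suppose that the ledger survives forever with positive probability. As $(y_\tau)$ is a finite Markov chain, there is a history of positive probability after which death is impossible. Extend it by $D$ stages and fix the words received so far. Every pair of continuations of these words is possible and breaks no rule.

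Fix $k$. For $1\le m\le k$ and $h\ge0$, let $f_i(m,h)$ indicate that player $i$ rings after the continuation $0^{k+1-m}1^m0^h$. Define $f_j$ likewise. The rules give $f_i(m,0)=0$ and, for $h\ge1$ and $m<k$,
$$f_i(1,h)=\mathbb 1\{h=1\},\qquad f_i(m+1,h)=f_j(m,h-1).$$
The same holds with $i$ and $j$ exchanged. By induction, $f_i(m,h)=\mathbb 1\{h=m\}$. So the $k$ words $0^{k+1-m}1^m$ lead to distinct residuals of $\pi^i$. Since $k$ is arbitrary, this is a contradiction. Hence the ledger dies almost surely. ∎

### 4.2. With a Side Channel, the Value Oscillates

Every side channel can deliver a signal to one player and a noisy version of it to the other, while revealing nothing more to either.

**Lemma 4.2 (Proof in Appendix C).** *Suppose the architecture has a side channel. Let $(\alpha_\tau)_{\tau\ge1}$ be a finite Markov chain. Given $\alpha$, let the $\beta_\tau$ be drawn independently from a finite kernel $Q(\cdot|\alpha_\tau)$. There are two players, Alice and Bob, a lag $L$, site dynamics, and prescribed relay actions that a finite ledger can check, such that the following holds when the relay actions are played.*

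1. *By stage $\tau+L$, Alice knows $\alpha_{1:\tau}$ and Bob knows $\beta_{1:\tau}$. The ledger's transition at that stage can use $(\alpha_\tau,\beta_\tau)$.*
2. *Alice's observations are independent of $\beta$ given $\alpha$.*
3. *Bob's observations up to stage $\tau+L$ are independent of $(\alpha,\beta)$ given $\beta_{1:\tau}$.*

We use the channel to make the players recite their whole past again and again, which gives the ledger a clock with geometrically growing periods. The recital is protected by a chain of signed cells dealt alternately to the two players. This idea is due to Feige and Shamir (1992); see also Dimitrijevs and Yakaryılmaz (2018). Their verifier signs with a secret master key, which is unavailable here: the side channel may be a single arc between two observed sites. In our chain, each cell instead carries the key that signs the next one. For zero-sum games, related phenomena were found by Ziliotto (2016) and Gensbittel et al. (2022).

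**Theorem 4.3.** *If an architecture has a side channel, then for every $\epsilon>0$ it has an instance in which $J^*_\ell$ and $J^*_\gamma$ both have lower limit at most $\epsilon$ and upper limit at least $1-\epsilon$.*

*Proof.* Fix a prime $q$ and an integer $K\ge1$.

*The signals.* Let the *keys* $k_j=(a_j,b_j)$, for $j\ge0$, be independent and uniform in $\mathbb F_q^2$. For $j\ge1$, *cell* $j$ is $(a_j,b_j,t_j)$, where
$$t_j=b_{j-1}+a_{j-1}a_j+a_{j-1}^2b_j.$$
Since $b_{j-1}$ masks $t_j$, we have the following fact.

(∗) The cells of one parity and the $a_j$ of the other parity are all independent and uniform.

Let $\alpha_\tau$ list the odd cells from $2(\tau-1)K+1$ to $2\tau K+1$. Let $\beta_\tau$ list the $K$ even cells between them. By (∗), $\alpha$ is a Markov chain. An even cell $j$ is determined by its two neighbors and by $a_j$, so $\beta$ has the form required by Lemma 4.2.

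We apply that lemma, and let the ledger die at any incorrect relay action. Correcting relay actions then never lowers a reward, so we may assume that they are played as prescribed. *Round* $\tau$ means stage $\tau+L$.

*The ledger.* It stores $k_1$, a *current key* $(a^\circ,b^\circ)$ initially equal to $k_1$, and a bit. While it is alive, the reward is that bit. In each round, Alice and Bob each submit $K+1$ reports, which affect no site. The ledger examines the $2K+2$ reports alternately, Bob's first.

- A report $(a,b,t)$ is accepted if $t=b^\circ+a^\circ a+(a^\circ)^2b$. The current key then becomes $(a,b)$.
- Bob's last report in round $\tau$ may instead be *stop*. It is accepted if the current key equals $k_{2\tau K+1}$. The bit then flips, the current key returns to $k_1$, and Alice's last report is ignored.

Any rejected report kills the ledger.

*Honest play.* The players report cells $2,3,4,\dots$ in order. Bob says stop when the next cell is one that he has not received, and they begin again from cell 2 in the next round.

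Let $\tau_m$ be the round of the $m$th stop, with $\tau_0=0$. In round $\tau=\tau_m+e$, the $2K$th report is cell $2eK+2(e-1)+1$. This index is at most $2\tau K-1$ when $e\le K\tau_m$, and equals $2\tau K+1$ when $e=K\tau_m+1$. So honest play is feasible and always accepted, and
$$\tau_{m+1}=(K+1)\tau_m+1.$$
The honest reward sequence is deterministic. It alternates between 0 and 1 on the intervals of stages $[T_m,T_{m+1})$, where $T_m=\tau_m+L+1$ and $T_{m+1}/T_m\to K+1$.

*Deviations.* Fix any joint policy. The honest schedule is a fixed sequence of report slots. For each of the two players, consider the event that its report differs from the honest one in some slot, and that its first such report would be accepted by the ledger of honest play. We claim that this event has probability at most $2/q$.

Whether a given slot in round $\tau$ is the player's first deviation, and what it reports there, are determined by its observations at that time. Condition on these observations. There are three cases.

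1. Cell $j$ is due and the report is a different triple $(a,b,t)$. Acceptance requires
$$t-t_j=a_{j-1}(a-a_j)+a_{j-1}^2(b-b_j).$$
By (∗) and Lemma 4.2, $a_{j-1}$ is conditionally uniform. It must be a root of a nonzero polynomial of degree at most 2, which has probability at most $2/q$.
2. Stop is due and Bob reports a triple. The current key is $k_{2\tau K+1}$, which is independent of $\beta_{1:\tau}$ and so of his observations. Acceptance has probability $1/q$.
3. A cell $j\le2\tau K$ is due and Bob says stop. The key $k_{2\tau K+1}$ is independent of $k_{j-1}$ and his observations taken together. Acceptance has probability $1/q^2$.

Summing over the slot of the first deviation proves the claim.

Outside these two events, either nobody deviates or the earliest deviation kills the ledger. So under every joint policy and at every stage, the expected reward is at most the honest reward plus $4/q$. Thus $J^*_\ell$ and $J^*_\gamma$ lie between their honest values and those values plus $4/q$.

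*Oscillation.* Assume $\epsilon<1$. Choose $q\ge8/\epsilon$, and choose $K$ with $1/(K+1)\le\epsilon/2$ and $(1-\epsilon/4)^{K+1}\le\epsilon/4$. For $\ell=T_{m+1}$, the weight of $[T_m,T_{m+1})$ in $J_\ell$ tends to $K/(K+1)$. For $\gamma$ with $\gamma^{T_m}=1-\epsilon/4$, its weight in $J_\gamma$ tends to $(1-\epsilon/4)-(1-\epsilon/4)^{K+1}$. Both limits are at least $1-\epsilon/2$. Letting $m$ grow through each parity proves the theorem. ∎

## 5. Discussion

Theorem 2.2 answers, for the long run, the structural questions raised by Peralez et al. (2024). Fixed delays never change the class of an architecture. Trees with independent branches keep the uniform value, but lose the guarantee for finite controllers as soon as two players have incomparable observations. A single arc between sites observed privately in two branches can destroy the value as well. The line hierarchy is the only structure on which a search over finite controllers is always complete.

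The results have two limits. First, they are qualitative. The long-run value cannot be approximated algorithmically even for one player (Madani et al., 2003), so the controller size in Theorem 3.2 has no computable bound, and the algorithm of Corollary 3.3 has no general stopping rule. Second, the counterexamples use the ledger. If rewards must be memoryless functions of the sites and actions, the positive results still hold, but further architectures may join them. We leave that finer classification open.

## A. Proof of Lemma 1.3

Let $\bar J=\limsup_\ell J^*_\ell$. Choose $\ell_m\to\infty$ and policies whose $\ell_m$-stage values tend to $\bar J$. Let $\lambda_{m,\tau}$ be the law of $y_\tau$ under the $m$th policy.

The weak closure $\mathcal R$ of the reachable laws is compact. Along a subsequence, the measures $\frac1{\ell_m}\sum_{\tau<\ell_m}\delta_{\lambda_{m,\tau}}$ therefore converge to a probability measure $\Lambda$ on $\mathcal R$. Their barycenters $\nu_m$ converge to $\nu=\int\lambda\,\Lambda(d\lambda)$.

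One step of the chain moves $\nu_m$ by at most $1/\ell_m$ in total variation. Since the kernel preserves continuity, $\nu$ is invariant. The stage reward $r(x,\pi(\emptyset))$ is continuous on $Y$, so its $\nu$-mean is $\bar J$.

Start the chain from $\nu$. By Birkhoff's theorem, the average reward converges almost surely, and $\mathbb E\,\underline r=\bar J$. Let $f(y)=\mathbb E_y\,\underline r$. Since $\underline r$ is shift-invariant, $f(y_\tau)=\mathbb E[\underline r\mid y_0,\dots,y_\tau]$, which tends to $\underline r$ in $L^1$. By stationarity, $\mathbb E|f(y_\tau)-\underline r|$ does not depend on $\tau$, so it is zero. Thus $\underline r=f(y_0)$ almost surely, and $g=f$ holds $\nu$-almost everywhere. Therefore
$$\int\lambda(g)\,\Lambda(d\lambda)=\nu(g)=\bar J,$$
and some $\lambda\in\mathcal R$ has $\lambda(g)\ge\bar J$. ∎

## B. Proof of Lemma 2.4

We use the soundness of d-separation (Lauritzen et al., 1990) in the following form. If two sets of variables in a Bayesian network are dependent given a third set $Z$, the three being disjoint, then some walk joins them with all colliders in $Z$ and all other internal positions outside $Z$. The usual statement gives a path whose colliders lie in $Z$ or have descendants in $Z$. Inserting a round trip from each collider outside $Z$ to a nearest such descendant gives the walk.

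Fix a joint policy and a stage $\tau$. The variables $x^v_s$, for $v\in V$ and $1\le s\le\tau$, form a Bayesian network in which the parents of $x_s^v$ are the $x^w_{s'}$ with $s'<s$ and $w\to v$ in $G$. Suppose that Definition 2.3 fails for $S$. Apply the criterion and erase the time indices. This gives a walk in $G$ from a site with audience $S$ to a site whose audience is incomparable with $S$.

Cut the walk at its first position whose audience is incomparable with $S$, and call that audience $T$. On the shortened walk, colliders have audiences containing $S$. The other internal positions have audiences that are comparable with $S$ and do not strictly contain it. These audiences are therefore contained in $S$.

Now restart the walk at its last position whose audience is incomparable with $T$. Such a position exists, since the first position qualifies. Call its audience $A$, and note that $A$ is comparable with $S$.

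Every remaining internal position has an audience comparable with $T$. For a collider, that audience contains $S$, so it is not contained in $T$; hence it contains $S\cup T$. For any other internal position, the audience is contained in $S$, so it does not contain $T$; hence it is contained in $S\cap T$.

Each of $S\cap A$ and $S\cup A$ equals $S$ or $A$, and so is incomparable with $T$. Choose
$$i\in(S\cap A)\setminus T,\qquad j\in T\setminus(S\cup A).$$
The walk starts in $O_i\setminus O_j$ and ends in $O_j\setminus O_i$. Both players observe its colliders, and neither observes its other internal positions. It is a side channel, a contradiction. ∎

## C. Proof of Lemma 4.2

Give each position of the side channel its own finite register inside its site, initially blank. All other sites are constant.

The head of each arc can read the register at its tail with a fixed lag. This is immediate if the tail is a parent of the head. Otherwise some player observes the tail and acts on the head. We then add a component to that player's action, prescribed to equal its latest observation of the tail. These are the relay actions. The ledger checks them by storing the last $D$ values of the sites.

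Let there be $k\ge0$ colliders. They cut the walk into segments $0,\dots,k$. Each segment has a unique *top*, a position from which all its arcs point away, and a top is never a collider. If $k=0$ and the top is the last position, reverse the walk. The top of segment 0 is then not the last position of that segment. Of the two players joined by the channel, let Alice be the one who observes the first position of the walk, and Bob the other.

Give the alphabet of $\beta$ the structure of a cyclic group. The top of segment 0 runs the chain $\alpha$. The top of segment $m\ge1$ draws independent uniform pads $\zeta^m_\tau$ in the group. Each stream is copied along the arcs to all non-collider positions of its segment, except the last position of segment 0. Positions that hold a stream keep a bounded buffer of it, so a collider can read its two inputs with the same index $\tau$.

If $k=0$, the last position reads $\alpha_\tau$, draws $\beta_\tau$, and stores only $\beta_\tau$. We call this value the single *share* of index $\tau$.

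If $k\ge1$, the first collider reads $\alpha_\tau$ and $\zeta^1_\tau$, draws $\beta_\tau$, and stores only $\beta_\tau+\zeta^1_\tau$. For $m\ge2$, the $m$th collider stores only $\zeta^m_\tau-\zeta^{m-1}_\tau$. The last position holds $\zeta^k_\tau$. The shares of index $\tau$ are the $k$ collider values and $-\zeta^k_\tau$.

In both cases, given $(\alpha,\beta)$, the shares of different indices are independent. Those of index $\tau$ are uniform subject to having sum $\beta_\tau$. In particular, any proper subset of them is uniform.

By Definition 2.1, Alice sees only the first position, which holds $\alpha$, and the colliders. She thus sees a proper subset of the shares of each index, which proves statement 2.

Bob sees exactly the shares, each with a fixed lag. Let $L$ be the largest of these lags. By stage $\tau+L$ he has all shares of the indices up to $\tau$, and a proper subset of the shares of each later index. So he knows $\beta_{1:\tau}$, and statement 3 holds.

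Lengthening the buffer just before the end of segment 0 makes $L$ as large as we wish without delaying Alice. We can therefore ensure that she knows $\alpha_{1:\tau}$ by stage $\tau+L$. Finally, the ledger reads every site, so a bounded buffer gives it $(\alpha_\tau,\beta_\tau)$ at that stage. This proves statement 1. ∎
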